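# Pattern Rules Generate the Minimal Automaton of a Deterministic Context-free Language Exactly When Its Treewidth Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to obtain a grammar from a recurrent network is to extract a sequence of growing DFAs and look for the rules by which they grow. This presupposes that the infinite minimal automaton of the target language is built by finitely many rules. We determine when that is true, for all deterministic context-free languages (DCFLs). The minimal automaton of a DCFL is generated by pattern rules if and only if it has finite treewidth. The same condition characterizes the DCFLs whose minimal automaton has a decidable monadic second-order theory, and those that have a pushdown automaton with no two equivalent configurations. This is a counterpart of the Muller–Schupp theorem with no group and no bound on degrees. We also show that the condition is undecidable, already for real-time pushdown automata with two states.

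## 1 Introduction

Yellin and Weiss [23] extract a context-free grammar from a trained recurrent neural network (RNN) in two stages. First they run the $L^*$ algorithm [1,22] against the network and record its hypotheses. Then they explain this sequence of deterministic finite automata (DFAs) by a *pattern rule set* (PRS), whose rules graft copies of small automata onto larger ones.

The second stage assumes that such rules exist. Their experiments often support this, but it does not follow from the target being context-free. A pushdown automaton does grow by rules, one stack symbol at a time. However, $L^*$ approximates the *minimal* automaton, in which all configurations with the same language have been merged. The merging need not follow any finite-state law. For example, given morphisms $g$ and $h$, one can arrange that two configurations with stack $\gamma$ are merged exactly when $g(\gamma)=h(\gamma)$.

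**Goal of this paper.** We want to know which deterministic context-free languages (DCFLs) keep their rules under minimization. There is an evident obstruction: rules attach bounded pieces in a tree-like way, so they only produce automata of bounded treewidth. We prove that it is the only one.

**Our approach.** We express "this automaton accepts $L$" by local conditions. A region of the minimal automaton can then be replaced by any other region that looks the same near its boundary, and the result still accepts $L$. If such exchanges do not disturb the states outside the regions, the regions are isomorphic. This is the source of the rules.

The difficulty is that an exchange can change the languages of outside states. We show that a connected set of disturbed states has infinitely many disjoint images, all attached to the same undisturbed states. Finite treewidth then limits the number of attachments, so the disturbed states can be absorbed into the region.

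**Contributions.**

- For every DCFL, we show that four properties are equivalent: pattern rules for the minimal automaton, finite treewidth, a decidable monadic second-order theory, and the existence of a reduced pushdown automaton (Theorem 1).
- We show that these properties are undecidable, and that the size of the rules has no computable bound (Theorem 2).
- We derive a dichotomy for $L^*$. Its hypotheses either converge to a rule-generated automaton or have treewidth tending to infinity (Corollary 1).

Section 2 fixes notation, and Section 3 defines rule sets and states the main theorem. Sections 4 and 5 give the steps of its proof. Section 6 draws the consequences for extraction. Sections 7 and 8 discuss earlier work and open questions. The proofs are in Appendices A, B and C.

## 2 Definitions and Notations

### 2.1 Minimal Automata

Automata are deterministic and may be infinite. We write $v\cdot z$ for the state reached from $v$ on the word $z$, and $L(v)$ for the language accepted from $v$.

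**Definition 1 (Minimal Automaton).** The *minimal automaton* $M$ of $L\subseteq\Sigma^*$ has state set $V=\{z^{-1}L: z\in\Sigma^*\}$, initial state $q_0=L$ and transitions $v\cdot a=a^{-1}v$. A state accepts if it contains $\varepsilon$.

Thus the states of $M$ are themselves languages. Let $d(v)$ be the length of a shortest word leading from $q_0$ to $v$. Put $B_n=\{v:d(v)\le n\}$, and let $M_n$ be the incomplete DFA induced on $B_n$.

### 2.2 Treewidth

Adjacency, connectivity and treewidth refer to the underlying undirected graph. Paths in an automaton are directed.

A *tree decomposition* assigns a *bag* of states to each node of a tree. Any two adjacent states must share a bag, and the nodes whose bags contain a given state must form a nonempty subtree. The *treewidth* is at most $w$ if there is a decomposition with bags of size at most $w+1$.

We use three standard facts:

- Treewidth does not increase under taking minors.
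- For $m\ge2$, both $K_{m,m}$ and the $m\times m$ grid have treewidth $m$.
- A graph has treewidth at most $w$ if all its finite subgraphs do [13].

In particular, $M$ has finite treewidth exactly when the DFAs $M_n$ have bounded treewidth.

### 2.3 Pushdown Automata

We take deterministic pushdown automata (DPDAs) in the following normal form. The bottom symbol is never popped. Each pair of a control state and a top symbol either has a single $\varepsilon$-move, which pops, or has one move for each letter. In the second case the pair, and any configuration displaying it, is *stable*. Acceptance is determined by the stable pair reached after the input.

Every DCFL has such a DPDA. The usual complementation construction gives a machine that reads all its input and reports acceptance in stable configurations. An $\varepsilon$-run from a given pair then either pops the top symbol, and can be made a single move, or stops earlier, and can be merged with the next reading move.

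A DPDA is *reduced* if distinct reachable stable configurations accept distinct languages.## 3 Rule Sets

A PRS rule attaches a pattern at a join state and possibly at some of its successors. We allow any finite number of attachment points. The resulting notion is known as a deterministic hyperedge replacement grammar, and the limits are known as equational graphs [9].

**Definition 2 (Rule Set).** A *rule set* is a finite collection of *patterns*. A pattern is a finite incomplete automaton with a list of distinct *terminal* states and a finite set of *sites*. A site names a pattern $P$ and lists distinct states, one for each terminal of $P$. The *start pattern* has no terminals and has an initial state.

Let $A_1$ be the start pattern. To obtain $A_{t+1}$ from $A_t$, replace every site by a fresh copy of the pattern it names, identifying the terminals with the listed states. Those states keep their acceptance status. An automaton is *rule-generated* if it is isomorphic to $\bigcup_t A_t$ for some rule set.

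**Theorem 1.** *Let $L$ be a DCFL with minimal automaton $M$. The following are equivalent.*

1. *$M$ is rule-generated.*
2. *$M$ has finite treewidth.*
3. *$M$ has a decidable monadic second-order (MSO) theory.*
4. *$L$ is accepted by a reduced DPDA.*

The new implication is (2)⇒(1). The others follow from it by known results and short arguments.

### 3.1 Examples

*EXAMPLE 1:* For $\{a^nb^n:n\ge1\}$, use a pattern with terminals $p,t$ and new states $p',t'$. It has transitions $p\xrightarrow{a}p'$, $p'\xrightarrow{b}t'$ and $t'\xrightarrow{b}t$, and a site for itself on $p',t'$. The dead state is carried along as a third terminal.

*EXAMPLE 2:* The theorem does not extend to all context-free languages. For the palindromes over $\{a,b\}$, distinct words have distinct quotients, so $M$ is a tree. Yet the language has no DPDA, and $M$ is not rule-generated.

Section 6 gives DCFLs for which all four conditions fail.

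## 4 Describing a DCFL Locally

### 4.1 Operators

We use the representation of DPDAs by first-order grammars [8,12].

**Definition 3 (Operator System).** An *operator system* is a finite ranked alphabet. Each symbol $A$ of arity $m$ has a bit $o(A)$ and, for each $a\in\Sigma$, a finite term $A\cdot a$ in the variables $x_1,\dots,x_m$.

The letter $a$ rewrites $A(E_1,\dots,E_m)$ to $(A\cdot a)(E_1,\dots,E_m)$. A variable cannot be rewritten. For a term $E$, let $P_{E,q}$ be the set of words that rewrite $E$ to $x_q$. Let $N_E$ be the set of words that rewrite $E$ to a term whose root has bit 1. On a tuple $\bar u$ of languages, $E$ takes the value

$$E(\bar u)=N_E\cup\bigcup_q P_{E,q}\,u_q. \tag{1}$$

Rewriting is deterministic and stops at variables, so every word of $E(\bar u)$ arises in (1) in exactly one way. Evaluation commutes with substitution, and $a^{-1}A(\bar u)=(A\cdot a)(\bar u)$.

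**Lemma 1.** *Every DCFL is the value of a nullary symbol $S$ of an operator system in which, for each symbol $A$ and argument position $q$, some word $e(A,q)$ rewrites $A(\bar x)$ to $x_q$.*

Fix such a system for $L$. Two properties will be used repeatedly.

- **(P1)** If $F$ is a subterm of $E$, then $F(\bar u)=z^{-1}E(\bar u)$ for a word $z$ independent of $\bar u$. One concatenates the words $e(A,q)$ on the way to $F$. Hence a tuple of terms in which every variable occurs is injective as a function.
- **(P2)** Changing the values of variables that occur only at depth at least $n$ does not affect which words of length less than $n$ belong to $E(\bar u)$. Indeed, one letter reduces the depth of a variable by at most one.

**Lemma 2 (Finite Test Set).** *For every sequence $\bar u_1,\bar u_2,\dots$ of tuples of languages of one length, there is an $m$ such that any equation between terms that holds at $\bar u_1,\dots,\bar u_m$ holds at every $\bar u_i$.*

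Let $k,h,r_0\ge1$ bound the arities, the heights of the terms $A\cdot a$, and the lengths of the words $e(A,q)$, respectively. Put $r=(h+1)r_0$. The *ball* of a state $v$ is $\beta(v)=\{v\cdot z:|z|\le r\}$.

### 4.2 Labels

Consider a complete automaton in which each state $v$ carries a set $\lambda(v)$ of symbols. For a tuple $\bar u$ of states, we define when $v$ *matches* a term *at* $\bar u$:

- $v$ matches $x_q$ if $v=u_q$;
- $v$ matches $A(E_1,\dots,E_m)$ if $A\in\lambda(v)$ and each $v\cdot e(A,q)$ matches $E_q$.

**Definition 4 (Consistency).** The labelling is *consistent at $v$* if the following hold for each $A\in\lambda(v)$. The state $v$ accepts exactly when $o(A)=1$. For each letter $a$, the state $v\cdot a$ matches $A\cdot a$ at the tuple $(v\cdot e(A,q))_q$.

This condition only inspects paths of length at most $r$ from $v$. We label $M$ by putting $A\in\lambda(v)$ when $v=A(\bar u)$ for some $\bar u$.

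**Lemma 3.** *In an everywhere consistent automaton, if $v$ matches $E$ at $\bar u$, then $L(v)=E(L(u_1),L(u_2),\dots)$. The labelling of $M$ is everywhere consistent, and in $M$ a state $v$ matches $E$ at $\bar u$ if and only if $v=E(\bar u)$.*

### 4.3 Chains

Chains record what a stack looks like in $M$, from the top down.

**Definition 5 (Steps and Chains).** Let $\bar u,\bar u'$ be tuples of at most $k$ states of $M$. A *step* from $\bar u$ to $\bar u'$ consists of:

- a tuple $\sigma$ of terms of height at most $h$ with $\bar u=\sigma(\bar u')$, in which the variable of every entry of $\bar u'$ occurs;
- a state $c$, the *centre*, from which every entry of $\bar u$ is reached by a word of length at most $r_0$.

A *chain* is a finite or infinite sequence of consecutive steps.

All the paths that witness the matches of a step lie in $\beta(c)$. By (P1), $\bar u$ and $\sigma$ determine $\bar u'$, so each tuple has finitely many successors. Composing the terms of a finite chain from $\bar y$ to $\bar z$ gives its *composite* $\tau$. Every variable occurs in $\tau$, and $\bar y=\tau(\bar z)$.

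**Lemma 4.** *For every state $v$ there is a chain from $(v)$ to the empty tuple in which no tuple repeats.*

Lemmas 1–4 are proved in Appendix A.

## 5 From Finite Treewidth to Rules

### 5.1 Exchanging Regions

**Definition 6 (Regions).** The *boundary* $\partial R$ of $R\subseteq V$ consists of the states outside $R$ that are adjacent to $R$. We call $R$ a *region* if $q_0\notin R$ and $\partial R$ is finite. Its *collar*, *outside* and *inside* are

$$X=\bigcup_{b\in\partial R}\beta(b),\qquad O=(V\setminus R)\cup X,\qquad I=R\cup X.$$

The *piece* $[R]$ consists of $R\cup\partial R$ and the transitions with at least one end in $R$. An isomorphism of pieces maps region to region and preserves acceptance there.

We have $O\cap I=X$. A path can enter or leave $R$ only through $\partial R$. Hence $\beta(v)\subseteq I$ for $v\in R$, and $\beta(v)\subseteq O$ for $v\notin R$.

**Definition 7 (Hybrids).** Regions $R,R'$ are *similar* via a bijection $X\to X'$ if it preserves the following in both directions:

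- acceptance, labels, and the transitions within the collar;
- membership in the region and in its boundary;
- the relation "there is a path from $x$ to $y$ within the inside".

Their *hybrid* $H(R,R')$ is obtained by gluing the labelled automata induced on $O$ and on $I'$ along this bijection.

A bound on $|\partial R|$ leaves only finitely many similarity classes.

**Lemma 5 (Exchange).** *The hybrid is a complete, deterministic, everywhere consistent automaton. The map $\varphi$ that sends each of its states to the language it accepts takes values in $V$, commutes with transitions, and fixes $q_0$.*

A set $D\subseteq V$ is *grounded* if each of its states is the value of a variable-free term all of whose subterms have values in $D$.

**Lemma 6 (Rigidity).** *If $R$ and $R'$ are similar and have grounded complements, then $[R]$ and $[R']$ are isomorphic.*

Similarity alone is not enough. In Example 1, long middle sections of the automaton can be similar and have different lengths.

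### 5.2 Grounding a Sequence of Regions

From here to the end of the section, $M$ has treewidth at most $w$, where $w\ge1$.

**Lemma 7.** *For every $n$ there is a finite $D\supseteq B_n$ such that each component of $M-D$ has a boundary of size at most $w+1$.*

These components need not have grounded complements. The next two lemmas repair this and are the core of the proof.

**Lemma 8.** *From any tuple, chains reach only finitely many tuples.*

**Lemma 9 (Grounding).** *Let $R_1,R_2,\dots$ be regions with boundaries of bounded size and $R_i\cap B_i=\emptyset$. Then for infinitely many $i$ there are regions $R_i^+$ such that:*

- *their boundaries have bounded size and their complements are grounded;*
- *$R_i^+\cap B_i=\emptyset$, and $R_i\setminus R_i^+$ is finite.*

### 5.3 Recovering the Rules

Follow any nested sequence of components of $M-B_n$, for $n=0,1,\dots$. Lemmas 7 and 9 surround it by regions with grounded complements and boundaries of bounded size. By Lemma 6, some remote region among these is a copy of a nearer one. König's lemma then gives a single $n$ for which every component of $M-B_n$ is a copy of something nearer to $q_0$. These finitely many isomorphisms are the rules.

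Appendix B proves Lemmas 5–9 and Theorem 1.

## 6 Consequences for Extraction

We use the version of $L^*$ that adds all suffixes of a counterexample as columns [15]. It closes its table by repeatedly promoting a shortest word with a new row. The teacher answers according to $L$ and returns shortest counterexamples.

**Lemma 10.** *If $L$ is not regular, then for every $n$ all but finitely many hypotheses contain $M_n$ as a subautomaton with the same initial state.*

Combining this with Theorem 1 gives the following.

**Corollary 1.** *For a non-regular DCFL, exactly one of the following holds.*

1. *Some rule set generates $M$, and each of its stages $A_t$ is contained in all but finitely many hypotheses.*
2. *The treewidth of the hypotheses tends to infinity.*

In the second case the failure is not caused by an inaccurate network. It also survives the deletion of any bounded number of "noisy" states from each hypothesis.

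One cannot tell the two cases apart, even with the target machine in hand.

**Theorem 2.** *It is undecidable whether the language of a given DPDA satisfies the conditions of Theorem 1. This holds already for visibly pushdown languages accepted, by empty stack, by real-time DPDAs with two control states. When the conditions hold, neither the treewidth nor the size of a smallest rule set is bounded by a computable function of the DPDA.*

Two states are the least possible, since for real-time machines with one state the minimal automaton is always rule-generated [4]. Lemma 10 and Theorem 2 are proved in Appendix C.

## 7 Related work

*Minimizing pushdown graphs.* The closest results are those of Caucal [5] and of Burkart, Caucal and Steffen [4] on bisimulation quotients, which for deterministic automata are minimal automata. They show that the quotient of the transition graph of a one-state pushdown automaton is generated by a graph grammar, and that this fails for pushdown graphs in general. Sénizergues [21] decides bisimilarity for equational graphs of finite out-degree. We know of no earlier characterization of the DPDAs whose quotient is equational.

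*Tree-like graphs.* Muller and Schupp [17] characterize the configuration graphs of pushdown automata and prove their MSO theories decidable. For Cayley graphs, Kuske and Lohrey [14] show that context-freeness, finite treewidth and a decidable MSO theory are equivalent. Extensions cover Schreier graphs [6] and quasi-transitive inverse graphs [18]. These last three settings have invertible transitions. In ours, transitions are not invertible, in-degrees may be infinite, and the language being deterministic context-free does not make the graph tree-like.

*Techniques.* Operator systems come from Courcelle [8] and Jančar [12]. Linear dependence between deterministic series is central to Sénizergues's solution of DPDA equivalence [20]. The use of a division ring in Lemma 2 follows Harju and Karhumäki [11]. Exchanging parts that agree on a small boundary is a standard method for bounded treewidth. The new part of our argument is the control of the exchange's effect on the remaining states, in Lemmas 6, 8 and 9.

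*Learning from repeated structure.* Besides [23], learners for one-counter automata also look for repetition in an initial part of the minimal automaton [3,16]. Our question is whether that automaton as a whole is generated by attaching patterns.

## 8 Future Directions

Our proof is not effective. We do not know whether there is a procedure that outputs the rule set whenever one exists and otherwise runs forever. By Theorem 2, its running time could have no computable bound.

It is also open whether the bisimulation quotient of a nondeterministic pushdown graph is equational whenever it has finite treewidth. Our argument uses determinism essentially, in (P1) and Lemma 2.

## Appendix A. Operators and Chains

**Proof of Lemma 1.** Take a DPDA with control states $1,\dots,m$. Introduce an $m$-ary symbol $[pZ]$ for each stable pair, with that pair's acceptance bit. Define $T(p,\varepsilon)=x_p$ and

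$$T(p,Z\alpha)=\begin{cases}[pZ]\big(T(1,\alpha),\dots,T(m,\alpha)\big)&\text{if $(p,Z)$ is stable,}\\ T(q,\alpha)&\text{if $(p,Z)$ pops to $q$ by an $\varepsilon$-move.}\end{cases}$$

For a move $pZ\xrightarrow{a}q\alpha$, put $[pZ]\cdot a=T(q,\alpha)$. Rewriting now simulates the DPDA.

From each symbol $A$, delete the argument positions $q$ for which no word rewrites $A(\bar x)$ to $x_q$. This changes no value. No deleted variable survives in $A\cdot a$, since a surviving occurrence could be exposed by rewriting.

The bottom symbol is never popped, so the term $t$ of the initial configuration is now variable-free. Add a nullary symbol $S$ with the root bit of $t$, and let $S\cdot a$ be the result of rewriting $t$ by $a$. ∎

**Proof of Lemma 2.** The ring $\mathbb Q\langle\!\langle\Sigma\rangle\!\rangle$ of noncommutative power series embeds in a division ring $\mathbb D$ (see [7]). Identify languages with their characteristic series. Since (1) is unambiguous, an equation between terms says that a certain row vector annihilates the column vector $(1,\bar u)$.

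The columns $(1,\bar u_i)$ span a finite-dimensional right vector space over $\mathbb D$. Choose $m$ so that the first $m$ of them span it. ∎

**Proof of Lemma 3.** We show by induction on $|z|$, for all matches at once, that $L(v)$ and $E(L(u_1),\dots)$ agree on the word $z$. This is trivial if $E$ is a variable.

Let $E=A(E_1,\dots,E_m)$. Consistency gives agreement on $\varepsilon$. It also says that $v\cdot a$ matches $A\cdot a$ at the states $v\cdot e(A,q)$, which in turn match the $E_q$ at $\bar u$. So $v\cdot a$ matches $(A\cdot a)(E_1,\dots,E_m)$ at $\bar u$, and the induction hypothesis applies.

In $M$, the equation $v=A(E_1(\bar u),\dots,E_m(\bar u))$ gives $A\in\lambda(v)$ and $v\cdot e(A,q)=E_q(\bar u)$. By induction on $E$, the equation $v=E(\bar u)$ therefore implies a match. Applying this to $v\cdot a=(A\cdot a)(\bar u)$ proves consistency. The converse implication follows from the first part. ∎

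**Proof of Lemma 4.** Call $S$ *generated*. If $A(\bar t)$ is generated and $F$ is a non-variable subterm of some $A\cdot a$, call $F(\bar t)$ generated as well.

By induction, the arguments of a generated term are generated. So generated terms are closed under rewriting, and every state is the value of one. Conversely, their values are states by (P1).

Let $S=t_0,t_1,\dots,t_n$ be a generating sequence for a term with value $v$. The term $t_{j+1}$ and each of its arguments is obtained by applying a term of height at most $h$ to the arguments of $t_j$.

Start with $(v)$. Pass to the values of the arguments of $t_{n-1}$ that are used in $t_n$. Next pass to the values of the arguments of $t_{n-2}$ that are used in those, and so on. The first step has centre $v$. A step leaving arguments of $t_j$ has the value of $t_j$ as its centre.

Since $S$ has no arguments, we reach the empty tuple. If $n=0$, use the single step with $\sigma=(S)$. Finally, cut out the parts between repeated tuples. ∎

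## Appendix B. Proof of the Characterization

### B.1 Exchange and Rigidity

**Proof of Lemma 5.** Consider a collar state outside $R$. All its transitions lie in $O$. Its partner is outside $R'$, so all the partner's transitions lie in $O'$. Those that also lie in $I'$ are within $X'$, and by similarity they duplicate transitions already present. The argument for a collar state in $R$ is symmetric.

Hence $H=H(R,R')$ is complete and deterministic, with state set $(V\setminus R)\sqcup R'$. Each state has the same labelled paths of length at most $r$ as in $M$, because its ball lies in $O$ or in $I'$, respectively. So $H$ is consistent. Since $S\in\lambda(q_0)$, Lemma 3 gives $\varphi(q_0)=L$.

It remains to show that every state of $H$ is reachable. A path of $M$ from $q_0$ to a state of $O$ splits into paths within $O$ and paths within $I$ whose ends are in $X$. By similarity, the latter can be replaced by paths within $I'$. Every state of $R'$ is reachable within $I'$ from $\partial R'$. So each $\varphi(v)$ is a quotient of $L$, and clearly $\varphi(v\cdot a)=\varphi(v)\cdot a$. ∎

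**Proof of Lemma 6.** Suppose $v=A(\bar u)$, with $v$ and $\bar u$ outside $R$. This match also holds in $H(R,R')$, so $\varphi(v)=A(\varphi(\bar u))$. By induction on grounding terms, $\varphi$ fixes $V\setminus R$ pointwise.

Let $\psi$ be the restriction of $\varphi$ to $R'\cup\partial R'$. It sends each boundary state to its partner and preserves the transitions of $[R']$. Define $\psi'$ symmetrically from $H(R',R)$.

Write a state of $R'$ as $v=b'\cdot z$, where $b'\in\partial R'$ and the path stays in $R'$ after $b'$. Then $\psi(v)=b\cdot z$, where $b$ is the partner of $b'$. By similarity, this path from $b$ enters $R$ with its first letter.

Suppose that it first leaves $R$ after a prefix $z_1$. Then $b\cdot z_1\in\partial R$. Applying $\psi'$ gives $b'\cdot z_1\in\partial R'$, a contradiction. So the path stays in $R$. Thus $\psi(v)\in R$ and $\psi'(\psi(v))=b'\cdot z=v$.

By symmetry, $\psi$ and $\psi'$ are inverse isomorphisms. ∎

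**Proof of Lemma 7.** In a decomposition of width at most $w$, take a finite subtree $T_0$ whose bags cover $B_n$. Let $D$ be the union of those bags. A component of $M-D$ occurs in only one branch attached to $T_0$. Its boundary lies in the bag at which that branch is attached. ∎

For any finite $D$ containing $q_0$, the graph $M-D$ has finitely many components, since each is entered by a transition from $D$.

### B.2 Families

A *family* is a sequence of regions $R_i$, indexed by an infinite subset of $\mathbb N$, with $R_i\cap B_i=\emptyset$. Its collars are enumerated as $X_i=\{x_{i,1},\dots,x_{i,s}\}$, in such a way that $x_{i,p}\mapsto x_{j,p}$ is always a similarity. We call $p$ a *position*.

To *thin* means to pass to an infinite subset of the indices. Any sequence of regions with boundaries of bounded size and $R_i\cap B_i=\emptyset$ can be thinned to a family.

For $i<j$, let $\varphi_{ij}$ be the map of Lemma 5 for $H(R_i,R_j)$. It is defined on $O_i$ and on $I_j$, and gives the same value to $x_{i,p}$ in the first and $x_{j,p}$ in the second. A state $v\in O_i$ is:

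- *fixed* if $\varphi_{ij}(v)=v$ for all $j>i$;
- *still* if $\varphi_{ij}(v)$ is the same for all $j>i$;
- *moving* if the values $\varphi_{ij}(v)$, for $j>i$, are pairwise distinct.

All three properties survive thinning. The states of $B_i$ are fixed, since they are reached from $q_0$ within $O_i$.

Colour each triple $i<j<j'$ by the set of positions $p$ with $\varphi_{ij}(x_{i,p})=\varphi_{ij'}(x_{i,p})$. By Ramsey's theorem, we can thin so that *each position is either still for all $i$ or moving for all $i$*. We always do this. A position whose images form a finite set for some $i$ is then still.

A step is *inner for $i$* if its centre is in $R_i$, and *outer for $i$* otherwise. An inner step lies in $I_i$ and an outer step lies in $O_i$. Lemmas 3 and 5 give:

> **(∗)** $\varphi_{ij}$ maps outer steps for $i$, and inner steps for $j$, to steps of $M$ with the same terms. It also preserves the equations for all subterms of those terms.

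Split a chain into maximal *segments* of steps of one kind. The *junction* tuple between two segments lies in $X_i$. So a chain without repeated tuples has a bounded number of segments.

Given such a chain for each $i$, we can thin so that all have the same *shape*. This means the same number and kinds of segments, and the same positions in each junction.

**Lemma 11 (Transfer).** *For each $i$, let an inner segment for $i$ lead from $\bar y_i$ to $\bar z_i$. Suppose these tuples lie in $X_i$, at still positions independent of $i$. Suppose also that all $\bar y_i$ are fixed, or that all $\bar z_i$ are fixed.*

*Then, after deleting finitely many indices, both are fixed. Moreover, $\bar y_i=\tau(\bar z_i)$ for one composite $\tau$ independent of $i$.*

**Proof.** Let $\tau_i$ be the composite of the segment for $i$. Let $\bar y_i^*,\bar z_i^*$ be the images of $\bar y_i,\bar z_i$ under $\varphi_{ij}$, which do not depend on $j$. By (∗),

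$$\bar y_i^*=\tau_j(\bar z_i^*)\qquad\text{for } i<j.$$

Apply Lemma 2 to the tuples $(\bar y_i^*,\bar z_i^*)$, obtaining $m$. For $j>m$, the displayed equation holds for all $i\le m$, and hence for all $i$.

For $i>m$ we may take $j=i$. We get $\bar y_i^*=\tau_i(\bar z_i^*)$, while also $\bar y_i=\tau_i(\bar z_i)$. Since $\tau_i$ is injective, $\bar y_i^*=\bar y_i$ holds if and only if $\bar z_i^*=\bar z_i$. So both hold, and any one $\tau_j$ with $j>m$ serves as $\tau$. ∎

### B.3 Proof of Lemma 8

Suppose the lemma fails. By König's lemma there is an infinite chain of pairwise distinct tuples. Choose such a chain, together with a finite set $Y_0$, to minimize the largest number $\kappa$ of distinct states outside $Y_0$ in any one tuple. Then $\kappa\ge1$. Minimality and König's lemma give:

> **(†)** For a finite set $Y'$ and a tuple $\bar u$, only finitely many tuples are reached from $\bar u$ by chains in which every tuple has fewer than $\kappa$ states outside $Y'$.

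*Regions around the chain.* Fix $i$, and take $D\supseteq B_i$ from Lemma 7. The tuples are distinct, so each state is the centre of only finitely many steps. Some component $R_i$ of $M-D$ therefore contains the centres of infinitely many steps. There are only finitely many junctions for $R_i$, so all sufficiently late steps are inner. Thin the $R_i$ to a family.

Let $Y$ be the set of states that occur in infinitely many tuples. Then $Y\subseteq I_i$ for every $i$. Each $y\in Y$ also lies in $B_i\subseteq O_i$ for large $i$, and hence in $X_i$. It follows that $|Y|\le s$.

Thin so that $Y\subseteq B_i$ and each $y\in Y$ has the same position in every $X_i$. Then $\varphi_{ij}(y)=y$, whether $y$ is regarded as a state of $O_i$ or of $I_j$.

Discard an initial part of the chain so that every tuple has at least one and at most $\kappa$ states outside $Y$. This is possible because the states of $Y_0\setminus Y$ eventually disappear, and only finitely many tuples lie within $Y$.

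Thin so that the first tuple and the first centre lie in every $B_i$, and the chain has the same shape for every $i$. Its first segment is outer. Its last segment is inner and infinite.

*Rounds.* Cut each inner segment, from its beginning, into *rounds*. A round ends at the first tuple such that no state outside $Y$ has occurred in all tuples of the round. The next round starts at that tuple. A finite segment may end with an incomplete round. The infinite segment has infinitely many rounds, by the definition of $Y$.

Thin so that, for each inner segment, the number of complete rounds either is bounded or tends to infinity with $i$, where we allow the value $\infty$. Call the first segment of the latter kind the *long segment*.

*The long segment starts at a fixed tuple.* The first tuple of the chain is fixed. We pass through the segments before the long one in order.

For an outer segment from $\bar y_i$ to $\bar z_i$ with composite $\tau_i$, property (∗) gives $\varphi_{ij}(\bar y_i)=\tau_i(\varphi_{ij}(\bar z_i))$. If $\bar y_i$ is fixed, then so is $\bar z_i$, by injectivity.

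Now consider an inner segment with boundedly many rounds, leading from fixed tuples $\bar y_i$ to tuples $\bar z_i$. Keep $i$ constant. For $j>i$, the image under $\varphi_{ij}$ of the segment for $j$ is a chain starting at $\bar y_i$.

A complete round without its last step has a state $v\notin Y$ in all its tuples, and so does an incomplete round. In the image of this part, every tuple has fewer than $\kappa$ states outside $Y\cup\{\varphi_{ij}(v)\}$. Also, $\varphi_{ij}(v)$ is an entry of its first tuple.

Suppose the image of the first tuple of a round ranges over a finite set as $j$ varies. By (†), and because each tuple has finitely many successors, so does the image of its last tuple. The number of rounds is bounded, so $\varphi_{ij}(\bar z_i)$ ranges over a finite set. Its positions are therefore still. By Lemma 11, $\bar z_i$ is fixed, after deleting finitely many indices.

*The contradiction.* Let $\bar y_i$ now denote the first tuple of the long segment for $i$. Given $i$ and $n$, take any $j>i$ whose long segment has at least $n$ complete rounds.

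Compose the terms of the first $n$ of these rounds, leaving every entry that belongs to $Y$ unexpanded. This gives $\bar y_j=\rho(Y,\bar z)$, where $\bar z$ lists the entries outside $Y$ of the last tuple. Since $\bar y_i$ and $Y$ are fixed, (∗) gives

$$\bar y_i=\rho\big(Y,\varphi_{ij}(\bar z)\big).$$

An occurrence in $\rho$ of a variable for $\bar z$ comes from a sequence of entries outside $Y$, one in each tuple. This sequence changes its state at least once in each round. A change of state requires a non-variable term, which adds at least one to the depth. So all these variables lie at depth at least $n$.

By (P2), $\bar y_i$ and $\bar y_j$ agree entrywise on words shorter than $n$. For any $i,i'$ and $n$ we can use a common $j$. Hence $\bar y_i=\bar y_{i'}$.

This one tuple occurs only once in the chain. The centre of the step leaving it thus belongs to every $R_i$, which contradicts $R_i\cap B_i=\emptyset$. ∎

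### B.4 Proof of Lemma 9

Thin the regions to a family.

*Still positions.* Let $p$ be a still position. For each $i$, take a chain from $(x_{i,p})$ to the empty tuple as in Lemma 4. Thin so that these chains have one shape.

For $i<j$, the outer segments for $i$ and the inner segments for $j$ fit together in the hybrid. By (∗), their image is a chain starting at $\varphi_{ij}(x_{i,p})$, which does not depend on $j$. By Lemma 8, the images of the junctions range over a finite set as $j$ varies. So all positions in the junctions are still.

Now work backwards from the empty tuple, which is fixed.

- Suppose an outer segment ends at a fixed tuple. The values of all subterms of its composite lie in $O_i$, and they are fixed by (∗).
- Suppose an inner segment ends at a fixed tuple. By Lemma 11, it starts at a fixed tuple, and its composite can be replaced by one that does not depend on $i$.

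It follows that $x_{i,p}$ is fixed. Moreover, it is the value of a variable-free term whose subterm values are fixed states of $O_i$, apart from a bounded number of exceptional values. These come from the replaced composites, and they are states by (P1).

Do this for each still position, and let $W_i$ be the set of all exceptional values. Its size is bounded independently of $i$.

*The other states of $O_i$.* Let $v\in O_i$. Take a chain from $(v)$ to the empty tuple, and consider its longest initial run of outer steps, which may be empty. It gives $v=\tau(\bar z)$ with $\bar z$ in $X_i$.

If all entries of $\bar z$ are still, then they are fixed. So $v$ and the values of all subterms of $\tau$ are fixed states of $O_i$.

Otherwise a path within $O_i$ leads from $v$ to a moving entry of $\bar z$. Since $\varphi_{ij}$ commutes with transitions, every state on this path is moving.

So $O_i$ is partitioned into its fixed states $F_i$ and its moving states $U_i$. The set $F_i\cup W_i$ is grounded. Every component of the graph induced on $U_i$ meets $X_i$, so there are at most $s$ such components.

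*Each component has at most $w$ neighbours in $F_i$.* Suppose one has $w+1$ such neighbours. Choose a finite connected subset $K$ of the component that is adjacent to all of them. Each $\varphi_{ij}(K)$ is connected.

The states of $K$ are moving, so any given finite set meets $\varphi_{ij}(K)$ for only finitely many $j$. We can therefore choose $w+1$ of these images that are pairwise disjoint and avoid the chosen neighbours. The neighbours are fixed, so each image is adjacent to all of them. This is a $K_{w+1,w+1}$ minor of $M$, which is impossible.

*The new regions.* Put $R_i^+=V\setminus(F_i\cup W_i)$. Its complement is grounded and contains $B_i$. Also, $R_i\setminus R_i^+\subseteq X_i\cup W_i$ is finite.

A state of $\partial R_i^+$ outside $X_i\cup W_i$ belongs to $F_i$ and has all its neighbours in $O_i$. It must therefore be adjacent to $U_i$. Hence

$$|\partial R_i^+|\le s+|W_i|+sw.$$

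∎

### B.5 Proof of Theorem 1

**(2)⇒(1).** Call a component $K$ of $M-B_n$ *reducible* if there is an isomorphism $\psi$ from $[K]$ onto a piece $[\psi(K)]$ such that

$$\psi(\partial K)\subseteq B_n\qquad\text{and}\qquad d(\psi(v))<d(v)\ \text{ for all } v\in K.$$

By restricting $\psi$, every component of $M-B_{n+1}$ contained in a reducible component is reducible.

*For some $n$, all components are reducible.* Otherwise König's lemma gives irreducible components $K_0\supseteq K_1\supseteq\cdots$, where $K_n$ is a component of $M-B_n$.

For each $i$, take $D\supseteq B_i$ from Lemma 7. One component $R_i$ of $M-D$ contains $K_m$ for all large $m$. The regions $R_i^+$ of Lemma 9 have this property too, since $R_i\setminus R_i^+$ is finite.

Infinitely many of the $R_i^+$ are similar. Choose two of these, with $j$ so large that $\partial R_i^+\subseteq B_{j-1}$. Lemma 6 gives an isomorphism $\psi:[R_j^+]\to[R_i^+]$.

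Let $v\in R_j^+$. On a shortest path from $q_0$ to $v$, let $b$ be the last state outside $R_j^+$, and let $z$ be the remaining word. We have $d(b)\ge j$, since $R_j^+$ avoids $B_j$. Therefore

$$d(\psi(v))\le d(\psi(b))+|z|\le j-1+|z|<d(b)+|z|=d(v).$$

Take $m\ge j$ with $K_m\subseteq R_j^+$. Each state of $\partial K_m$ lies in $B_m\cap R_j^+$ or in $\partial R_j^+$. In both cases its image lies in $B_m$. So $K_m$ is reducible, a contradiction.

*The rule set.* Fix such an $n$. For each of the finitely many components $K$, fix $\psi_K$ and an ordering of $\partial K$. The start pattern is $M_n$, with a site for a pattern $P_K$ on each $\partial K$. The pattern $P_K$ is defined as follows.

- Its terminals are $\psi_K(\partial K)$, and its other states are $\psi_K(K)\cap B_n$.
- Its transitions are those of $[\psi_K(K)]$ between these states.
- It has a site for $P_{K'}$ on $\partial K'$ for each component $K'\subseteq\psi_K(K)$.

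The boundary of $\psi_K(K)$ lies in $B_n$. So any component $K'$ that meets $\psi_K(K)$ is contained in it, and $\partial K'$ consists of states of $P_K$. Hence $[K]$ is isomorphic to $P_K$ with each site filled by the corresponding piece $[K']$.

By induction, $M$ is isomorphic to $A_t$ with all its sites filled in this way, compatibly with the inclusions $A_t\subseteq A_{t+1}$.

Suppose a state corresponds at stage $t$ to $v$ in a copy of $K$. At the next stage it either belongs to $A_{t+1}$ or corresponds to $\psi_K(v)$ in a copy of some $K'$. Since $d$ decreases, every state eventually belongs to some $A_t$. Every transition belongs to $A_t$ once both its ends do. Thus $M\cong\bigcup_tA_t$.

**(1)⇒(3)⇒(2).** Equational graphs have decidable MSO theories [9]. By Seese's theorem [19], a graph has finite treewidth if its MSO theory with quantification over edge sets is decidable. In a deterministic automaton, a set of transitions is coded by $|\Sigma|$ sets of source states, so this quantification is available.

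**(1)⇒(4).** Every state of the limit is a non-terminal state $p$ in a unique copy of a pattern. Represent it by the control state $p$ and a stack listing the sites that lead to this copy.

The $a$-transition of $p$ is created in this copy or in one below it. The sequence of sites leading there depends only on $p$ and $a$. On reading $a$, push those sites and move to the target state. While the control state is a terminal, pop one site by an $\varepsilon$-move and pass to the state with which that terminal was identified.

The reachable stable configurations of this DPDA correspond bijectively to the states of $M$. So it is reduced.

**(4)⇒(2).** For a reduced DPDA, $M$ is the graph of its reachable stable configurations. Let $\ell\ge1$ bound the length of the word that replaces the top symbol in a move.

Use the tree of stack words, in which the parent of $Z\gamma$ is $\gamma$. In the bag of $\gamma$, put the reachable stable configurations obtained by zero or more $\varepsilon$-moves from configurations $q\alpha\gamma$ with $|\alpha|\le\ell$. These bags have bounded size and cover all transitions. Since $\varepsilon$-moves pop one symbol at a time, the bags containing a given configuration form a subtree. ∎

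## Appendix C. Convergence and Undecidability

**Proof of Lemma 10.** The states of a hypothesis form a prefix-closed set of access words with distinct rows. Each hypothesis classifies all earlier counterexamples correctly, since they are columns of its table [1,15]. Counterexamples are shortest, so every word is eventually classified correctly.

Fix an access word $u$ and a letter $a$. The target of the transition $(u,a)$ changes only when new columns make the row of $ua$ differ from the rows of all existing access words. The word then promoted for this row is no longer than $ua$. So the target changes only finitely often.

Let $u'$ be the final target. For every $z$, late hypotheses classify $uaz$ and $u'z$ both correctly and identically. Hence $(ua)^{-1}L=u'^{-1}L$.

Distinct access words have distinct quotients. By induction on $n$, all states and transitions of $M_n$ eventually appear and remain. ∎

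**Proof of Theorem 2.** An invertible Mealy machine over an alphabet $\Delta$ computes a bijection $f$ of $\Delta^*$ that preserves lengths and prefixes. It is undecidable whether such an $f$ has finite order [10,2].

Let $\tilde u$ be the reversal of $u$, written in a disjoint copy of $\Delta$. Put

$$L_f=\{u\,\#_1\,\tilde u: u\in\Delta^*\}\ \cup\ \{u\,\#_2\,\widetilde{f(u)}: u\in\Delta^*\}.$$

A real-time DPDA with states 1 and 2 accepts $L_f$ by empty stack. While reading $u$, it pushes the pairs of input and output letters, keeping the Mealy state as the top stack symbol. On $\#_t$ it pops that symbol and enters state $t$. It then compares the input with the $t$-th components of the pairs. The language is visibly pushdown, with $\Delta$ as calls and its copy as returns.

The minimal automaton has the distinct states $p_u=u^{-1}L_f$ and $t_u=\{\tilde u\}$, together with a dead state. Apart from transitions into the dead state, its transitions are

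$$p_u\to p_{ua},\qquad t_{ua}\to t_u,\qquad p_u\to t_u,\qquad p_u\to t_{f(u)}.$$

Suppose $f$ has finite order $N$. Its orbits form a tree, in which the parent of an orbit is obtained by deleting last letters. Give each orbit a bag containing the dead state and all $p_u,t_u$ with $u$ in that orbit or its parent. This is a tree decomposition of width at most $4N$.

Suppose instead that the orbit of some $u$ has at least $m\ge2$ elements. Contract every edge $p_z\to t_z$, and fix $a\in\Delta$. The words $f^i(ua^j)$, for $0\le i,j<m$, are distinct. They span an $m\times m$ grid in the contracted graph. So the treewidth is at least $m$.

The order of $f$ is finite exactly when its orbits have bounded size. Hence $L_f$ satisfies the conditions of Theorem 1 exactly when $f$ has finite order, which proves undecidability. For a concrete language that fails them, let $f$ add one to a binary number, least significant bit first, discarding any final carry.

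Finally, a computable bound $N\ge2$ on the treewidth would bound all orbit sizes by $N$ whenever the order is finite. Finite order would then be equivalent to $f^{N!}=\mathrm{id}$, which is decidable. The copies of the patterns of a rule set are the bags of a tree decomposition, so the size of a smallest rule set has no computable bound either. ∎
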